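# One Bit of Memory for Risk-Averse MDPs: A Derman–Strauch Theorem for Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process, every history-dependent policy has a Markov counterpart with the same state–action marginals. This theorem of Derman and Strauch is why expected rewards and expectation constraints require no memory. Static risk measures such as conditional value-at-risk (CVaR) are instead handled by carrying a continuous budget. We determine how much of that memory is needed when costs are nonnegative. Markov policies can fail completely: preserving the expected reward may multiply $\mathrm{CVaR}_\alpha$ by $1/\alpha$, the same factor as ignoring risk. Even without constraints, they lose a tight factor $(\log H)^{1-1/p}$ on the $L^p$ norm of the cost over horizon $H$. One bit of memory changes both conclusions. Every policy has a one-bit counterpart with exactly the same marginals whose CVaR is larger by a factor of only $O(\log(2/\alpha))$. With $m\ge2$ memory states the optimal factor is $\Theta(1+\log(1/\alpha)/m)$. Finally, we give a value iteration scheme without a budget variable whose one-bit policy is within a horizon-free constant of optimal for any given moment.

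## 1. Introduction

Risk-neutral reinforcement learning (RL) can disregard the past. Given any policy, one can draw each action from its conditional law given the current time and state, and the result has the same state–action marginals (Derman & Strauch, 1966). All expected returns are preserved at once. This is the basis of occupancy-measure methods and of constrained Markov decision processes (MDPs) (Altman, 1999).

Safety requirements usually concern the tail of the cumulative cost. A standard formulation maximizes expected reward subject to a bound on the cost's conditional value-at-risk (CVaR) (Borkar & Jain, 2014; Chow et al., 2018). Marginals do not determine tails, so optimal policies depend on the history. Bäuerle & Ott (2011) showed that a continuous budget tracking the accumulated cost is a sufficient statistic for CVaR. Muni et al. (2026) recently gave this augmented problem a contracting Bellman operator on bounded functions. Their discretization uses on the order of $r_{\max}/((1-\gamma)^2\alpha\epsilon)$ budget values for accuracy $\epsilon$.

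Many algorithms nevertheless optimize CVaR over Markov policies (Tamar et al., 2015; Greenberg et al., 2022). Examples show that this restriction can be suboptimal. They do not say how much it can cost, or how much memory repairs it.

We answer both questions. The table gives the worst-case factor by which risk grows when memory is limited.

| Policy class | $\mathrm{CVaR}_\alpha$, with no loss of expected reward | $L^p$ norm of the cost, horizon $H$ |
|---|---|---|
| Markov | exactly $1/\alpha$ | $\Theta_p((\log H)^{1-1/p})$ |
| One bit | $\Theta(\log(2/\alpha))$ | $O_p(1)$ |
| $m\ge2$ memory states | $\Theta(1+\log(1/\alpha)/m)$ | $O_p(1)$ |

Our contributions are the following.

- **Sharp limits of Markov policies** (Section 4). They hold even for randomized, time-dependent policies.
- **A Derman–Strauch theorem for tails** (Section 5). A small memory preserves all marginals exactly and controls CVaR, independently of the horizon and of the size of the MDP. A matching lower bound holds for every memory size.
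- **A budget-free algorithm** (Section 6). It stores four numbers per time and state, and attains a constant factor for moment-based risk.

## 2. Related Works

State augmentation underlies exact methods for static risk (Bäuerle & Ott, 2011; Haskell & Jain, 2015; Muni et al., 2026). Mannor & Tsitsiklis (2011) showed that access to the accumulated reward enlarges the set of attainable mean–variance pairs. Wang et al. (2025) give an MDP in which every Markov policy is suboptimal for static risk. Meggendorfer (2022) shows that exactly optimal CVaR policies can need exponential memory. We study the worst-case size of the loss.

Another line of work uses criteria that admit optimal Markov policies, such as entropic risk (Howard & Matheson, 1972; Hau et al., 2023) and nested risk (Ruszczyński, 2010). Iancu et al. (2015) quantify how well nested measures approximate static ones as evaluation functionals. Our lower bounds apply to the policies, whichever criterion produced them.

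The closest precedent for our one-bit phenomenon is due to Kiefer et al. (2019). For Büchi objectives in countable MDPs, they show with recursive tree-like gadgets that a clock is insufficient, and they prove that a clock and one bit suffice.

Several of our tools are classical. Lemma 4.1(b) is a form of the conductance bound for percolation on trees (Lyons, 1992). Replacing a threshold by an Erlang clock goes back to Carr (1998). Our memory lower bound is related in spirit to the phase-type inequality of Aldous & Shepp (1987) and to approximate counting (Nelson & Yu, 2022). Inequality (11) is a martingale form of an inequality of Cascante et al. (2004). We prove every version that we use.

## 3. Background

**Notation.** We write $x_+=\max(x,0)$, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$.

### 3.1 Markov Decision Processes and Memory

An MDP has finite state and action sets, transitions $P_{s,a}$, an initial state, a discount $\gamma\in(0,1)$, a real reward $r(s,a)$ and a cost $c(s,a)\ge0$. Let
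$$R=\sum_{t\ge0}\gamma^t r(s_t,a_t),\qquad Z_t=\sum_{i<t}\gamma^i c(s_i,a_i),\qquad Z=Z_\infty .$$
The non-positive rewards of Muni et al. (2026) correspond to $c=-r$.

A general policy is randomized and history-dependent. An *$m$-state policy* keeps a memory $y_t\in\{0,\dots,m-1\}$ with $y_0=0$. It draws $(a_t,y_{t+1})$ from a law that depends only on $(t,s_t,y_t)$. It is *Markov* if $m=1$ and *one-bit* if $m=2$.

Our examples are undiscounted and have a finite horizon, with time included in the state. Dividing their time-$t$ rewards and costs by $\gamma^t$ turns them into discounted MDPs for any $\gamma$.

### 3.2 Conditional Value-at-Risk

For bounded $X\ge0$ and $\alpha\in(0,1)$, we use the representation of Rockafellar & Uryasev (2000):
$$\mathrm{CVaR}_\alpha[X]=\min_{\eta\ge0}\Big\{\eta+\tfrac1\alpha\mathbb E(X-\eta)_+\Big\}.\tag{1}$$
CVaR is subadditive and lies between $\mathbb EX$ and $\mathbb EX/\alpha$. For any event $E$ and any $\theta>0$,
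$$\frac{\mathbb E[X;E]}{\max(\alpha,\mathbb P(E))}\le \mathrm{CVaR}_\alpha[X]\le\frac1\theta\ln\frac{\mathbb Ee^{\theta X}}{\alpha}.\tag{2}$$
The first inequality follows from (1). The second is Jensen's inequality on the upper $\alpha$-tail.

### 3.3 The Price of Limited Memory

Let $\kappa_m(\alpha)$ be the infimum of all $\kappa\ge1$ with the following property. For every MDP and every policy $\pi$, some $m$-state policy $\pi'$ satisfies
$$\mathbb E^{\pi'}R\ge\mathbb E^{\pi}R\qquad\text{and}\qquad\mathrm{CVaR}^{\pi'}_\alpha[Z]\le\kappa\,\mathrm{CVaR}^{\pi}_\alpha[Z].$$
This is the factor by which a CVaR constraint must be relaxed for $m$-state policies to recover the optimal reward. The Derman–Strauch policy preserves $\mathbb ER$ and $\mathbb EZ$, so $\kappa_1(\alpha)\le1/\alpha$.

## 4. Limits of Markov Policies

Both lower bounds in this section come from one search problem, the *tree MDP*.

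The agent starts at the root of a complete $b$-ary tree of depth $n$, with $b\ge4$. The children of an entered node are presented in order, and each is independently *open* with probability $1/2$. A closed child must be skipped. An open child may be skipped or entered. Entering a child runs the same procedure on its subtree, after which the next sibling is presented.

Skipping leads through action-free states that take exactly as long as processing the subtree. Hence neither the state nor the time reveals what happened at earlier siblings. If a leaf takes $w$ steps and presenting a child takes two, the horizon is at most $(w+3)b^n$.

Let $N$ be the number of leaves entered, and $T$ the number of non-root nodes entered. Under a Markov policy, the entered nodes form the root cluster of an independent percolation with retention probabilities at most $1/2$. The *depth-first policy* enters every open child until it has entered one leaf, and skips everything afterwards. The next lemma compares the two (proof in Appendix A.1).

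**Lemma 4.1.**

(a) *The depth-first policy has $N\le1$, $\mathbb P(N=1)\ge1-(9/16)^b$ and $\mathbb ET\le n$.*

(b) *Every independent percolation with retention probabilities at most $1/2$ has $\mathbb P(N\ge1)\le4\,\mathbb ET/n^2$.*

So a Markov policy that searches economically rarely finds a leaf. To collect one leaf on average, it must collect many on rare trajectories. This shows that the trivial bound on $\kappa_1$ is exact (proof in Appendix A.2).

**Theorem 4.2.** *For all $\alpha,\delta\in(0,1)$ there is an MDP with the following properties.*

1. *Some policy has $Z\le1$ surely and $\mathbb ER\ge1-\delta$.*
2. *Every Markov policy, or mixture of Markov policies, with $\mathrm{CVaR}_\alpha[Z]\le1/\alpha$ has $\mathbb ER\le\alpha\,\mathrm{CVaR}_\alpha[Z]$.*

*Consequently $\kappa_1(\alpha)=1/\alpha$.*

Under the constraint $\mathrm{CVaR}_\alpha[Z]\le1$, Markov policies therefore earn at most about an $\alpha$ fraction of the optimal reward.

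The same obstruction appears when risk is the only objective. Consider undiscounted MDPs with horizon at most $H$ and costs in $\{0,1\}$. Let $\Gamma_p(H)$ be the worst-case ratio between the smallest $\|Z\|_p$ of a Markov policy and the smallest $\|Z\|_p$ of any policy, with $0/0=1$. A chain of trees at growing cost scales shows that this ratio is unbounded (proof in Appendix A.3).

**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that, for all $p\in(1,\infty)$ and $H\ge2$,*
$$\frac{c_0}{p}(\ln H)^{1-1/p}\le\Gamma_p(H)\le(1+\ln H)^{1-1/p}.$$
*The upper bound is achieved by the policy that optimizes the nested $L^p$ norm.*

For $\lambda\in(0,1]$, the mean–semideviation $\mathbb EZ+\lambda\|(Z-\mathbb EZ)_+\|_p$ lies between $\lambda\|Z\|_p$ and $2\|Z\|_p$. The same holds with $p=2$ for the mean plus $\lambda$ standard deviations. For that criterion, Markov policies thus lose a factor $\Theta_\lambda(\sqrt{\log H})$.

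## 5. A Derman–Strauch Theorem for Tails

A small memory removes this obstruction in every MDP, without changing any marginal (proof in Appendix A.4).

**Theorem 5.1.** *For every MDP, policy $\pi$, level $\alpha\in(0,1)$ and integer $m\ge2$, there is an $m$-state policy $\pi'$ such that*
$$\mathbb P^{\pi'}(s_t=s,a_t=a)=\mathbb P^{\pi}(s_t=s,a_t=a)\quad\text{for all }t,s,a,\tag{3}$$
$$\mathrm{CVaR}^{\pi'}_\alpha[Z]\le10\Big(1+\frac{\log_2(1/\alpha)}{m-1}\Big)\mathrm{CVaR}^{\pi}_\alpha[Z].$$

By (3), $\pi'$ preserves the expected return of every reward function, and hence any number of expectation constraints.

For $m=2$ the construction has two modes. Mode 1 imitates $\pi$ with a bias toward histories that have already been expensive. This gives an exponential tail but distorts the marginals. Mode 0 plays exactly the part of the marginals that mode 1 leaves unused. It switches to mode 1 at a rate proportional to the cost it incurs, so its own tail is also exponential.

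The policy above depends on $\alpha$. At a small extra cost, one policy serves all risk levels (proof in Appendix A.5).

**Theorem 5.2.** *There is an absolute constant $C$ such that every policy $\pi$ has a one-bit policy $\pi'$ satisfying (3) and, simultaneously for all $\alpha\in(0,1)$,*
$$\mathrm{CVaR}^{\pi'}_\alpha[Z]\le C\,L\ln^2(1+L)\,\mathrm{CVaR}^{\pi}_\alpha[Z],\qquad L=\ln(e/\alpha).$$

Theorem 5.1 is optimal up to a constant for every memory size (proof in Appendix A.6).

**Theorem 5.3.** *For all $m\ge2$ and $\alpha\in(0,1)$,*
$$\frac1{72}\Big(1+\frac{\log_2(1/\alpha)}m\Big)\le\kappa_m(\alpha)\le20\Big(1+\frac{\log_2(1/\alpha)}m\Big).$$

The difficulty in the lower bound is that a policy can use the clock as extra memory. We neutralize the clock with random delays whose transition operator is almost symmetric.

## 6. A Budget-Free Algorithm for Moment Risk

The policies of Section 5 are built from a reference policy. For moments, a good one-bit policy can be computed directly. Fix $p\in(1,\infty)$ and a finite horizon $H$, and absorb any discounting into $r$ and $c$. Costs may be arbitrary nonnegative numbers.

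For each value of the bit, Algorithm 1 stores the expected remaining cost $w$ and a penalized value $q$.

**Algorithm 1: Two-Mode Value Iteration**

1. Set $q^y_H=w^y_H=0$ for $y\in\{0,1\}$.
2. For $t=H-1,\dots,0$ and each state $s$:
   - For each action $a$ and next bit $y'$, compute
   $$w(a,y')=c(s,a)+P_{s,a}w^{y'}_{t+1},$$
   $$q(a,y')=-r(s,a)+c(s,a)\,w(a,y')^{p-1}+P_{s,a}q^{y'}_{t+1}.$$
   Let $\mathcal O$ be the convex hull of these points $(q,w)$.
   - Let $(q^0_t(s),w^0_t(s))$ minimize $q+w^p$ over $\mathcal O$. Call the minimum $J_t(s)$.
   - Let $(q^1_t(s),w^1_t(s))$ minimize $\max\{w^p,\ q-J_t(s)\}$ over $\mathcal O$. Call the minimum $\sigma_t(s)^p$.
3. Return the policy that, at $(t,s,y)$, draws $(a,y')$ with convex weights representing $(q^y_t(s),w^y_t(s))$.

Each backup solves two convex problems over a planar polygon with at most $2|\mathcal A|$ vertices. The guarantee does not depend on the horizon (proof in Appendix A.7).

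**Theorem 6.1.** *There are constants $a_p,b_p>0$, depending only on $p$, such that the policy $\pi'$ returned by Algorithm 1 satisfies*
$$\mathbb E^{\pi'}[R-a_pZ^p]\ \ge\ \sup_\pi\ \mathbb E^{\pi}[R-b_pZ^p].$$
*In particular, taking $r=0$ gives $\mathbb E^{\pi'}Z^p\le(b_p/a_p)\inf_\pi\mathbb E^\pi Z^p$.*

Other penalty weights are obtained by rescaling $r$. By Theorem 4.3, no method that returns Markov policies has such a guarantee.

## 7. Conclusion and Future Directions

In the worst case, Markov policies control tails no better than risk-neutral planning does. The first bit of memory reduces the CVaR loss exponentially and makes the loss for moments independent of the horizon.

Our guarantees are multiplicative, require nonnegative costs, and use randomized, time-dependent policies. The constants are not optimized, and we report no experiments. The example in Theorem 4.2 has a horizon exponential in $1/\alpha$, and we do not know whether a polynomial horizon suffices. It is also open whether the factor $\ln^2(1+L)$ in Theorem 5.2 can be removed.

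## A. Proofs of Theoretical Results

### A.1 Proof of Lemma 4.1

**(a)** Let $f_d$ be the probability that the search finds no leaf below an entered node of height $d$. Then $f_0=0$ and $f_d=((1+f_{d-1})/2)^b$. By induction,
$$f_{d-1}\le f_d\le(9/16)^b\le1/8.$$

Let $k_d$ be the expected number of children entered at such a node. Each entered child succeeds with probability $1-f_{d-1}$, and at most one succeeds. Thus $1-f_d=k_d(1-f_{d-1})$, so $k_d\le1$. In expectation, at most one node is entered at each depth.

**(b)** Let $q_v\le1/2$ be the retention probabilities. Given that $v$ is entered, let $p_v$ be the probability of reaching a leaf through $v$, and let $T_v$ be the expected number of strict descendants entered. Put $x_v=-\ln(1-p_v)$, which is $\infty$ at leaves. We show that $x_v\le4T_v/d^2$ for nodes of height $d\ge1$.

By independence, and convexity in $q_u\in[0,1/2]$,
$$x_v=\sum_{u\text{ child of }v}-\ln(1-q_up_u)\le\sum_uq_uF(x_u),\qquad F(x)=-2\ln\frac{1+e^{-x}}2 .$$
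We have $F(0)=0$ and $F'(x)=2/(1+e^x)\le(1+x/4)^{-2}$. Hence, for every real $\theta$,
$$F(x)\le\frac{4x}{4+x}\le4\theta^2+(1-\theta)^2x .$$

For $d=1$, use $F\le4$. For $d>1$, take $\theta=1/d$ and apply the induction hypothesis. In both cases
$$x_v\le\frac4{d^2}\sum_uq_u(1+T_u)=\frac{4T_v}{d^2}.$$
Since $p_v\le x_v$, the claim at the root proves (b). ∎

### A.2 Proof of Theorem 4.2

Choose $b\ge4$ with $(9/16)^b\le\delta/2$, and let $n=\lceil8/(\delta\alpha)\rceil$. Assign costs and rewards so that
$$Z=N,\qquad R=N-\frac{\delta T}{2n}.$$
Lemma 4.1(a) gives the first claim.

The inequality in Lemma 4.1(b) is linear in the law of the trajectory, so it also holds for mixtures of Markov policies. Take such a mixture with $\mathrm{CVaR}_\alpha[Z]\le1/\alpha$. We may assume $\mathbb ER>0$. Then $\mathbb ET<2n\,\mathbb EN/\delta$, and therefore
$$\frac{\mathbb EN}{\mathbb P(N\ge1)}>\frac{\delta n}8\ge\frac1\alpha .$$
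Apply (2) with $E=\{N\ge1\}$. If $\mathbb P(E)\ge\alpha$, then $\mathrm{CVaR}_\alpha[Z]>1/\alpha$, a contradiction. So $\mathbb P(E)<\alpha$, and $\mathrm{CVaR}_\alpha[Z]\ge\mathbb EN/\alpha\ge\mathbb ER/\alpha$.

It follows that $\kappa_1(\alpha)\ge(1-\delta)/\alpha$ for every $\delta$. ∎

### A.3 Proof of Theorem 4.3

#### A.3.1 Upper Bound

Let $v_H=0$ and
$$v_t(s)=\min_a\big\{c(s,a)+(P_{s,a}v_{t+1}^p)^{1/p}\big\}.$$
By Minkowski's inequality and backward induction, the greedy policy has $\|Z\|_p\le v_0(s_0)$.

For integer-valued $X\ge0$, put $\Phi(X)=\sum_{k\ge1}\mathbb P(X\ge k)^{1/p}$. We claim that $v_t(s)\le\Phi(X)$ whenever $X$ is the remaining cost of some policy from $(t,s)$.

Since $\Phi$ is concave in the law, we may assume that the first action is deterministic. Then $X=c+X'$ and $\Phi(X)=c+\Phi(X')$. By Minkowski's inequality,
$$\big(\mathbb E_{s'}\Phi(X'\mid s')^p\big)^{1/p}\le\sum_k\big(\mathbb E_{s'}\mathbb P(X'\ge k\mid s')\big)^{1/p}=\Phi(X').$$
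The claim follows by backward induction.

Finally, Hölder's inequality and $k^{p-1}\le k^p-(k-1)^p$ give, for every policy,
$$\Phi(Z)\le\Big(\sum_{k\le H}k^{p-1}\mathbb P(Z\ge k)\Big)^{1/p}\Big(\sum_{k\le H}\frac1k\Big)^{1-1/p}\le\|Z\|_p(1+\ln H)^{1-1/p}.$$

#### A.3.2 One Stage

A *stage* has parameters $x,\rho\in(0,1/2]$ and an integer $w$. It is a tree MDP with $b=4$ and $n=\lceil16/x\rceil$, with two kinds of interruption.

- Each entry triggers an *alarm* with probability $y=x/(4n)$.
- Entering a leaf without an alarm incurs $w$ consecutive unit costs. It then triggers an *escape* with probability $x$.

Either interruption ends the stage. The next stage is played with probability $2\rho$ after an alarm, $0$ after an escape, and $\rho$ otherwise. Padding ensures that it always starts at the same time and state.

Let $A$ be the number of leaves paid for. Then $\mathbb P(\text{alarm})=y\,\mathbb ET$ and $\mathbb P(\text{escape})=x\,\mathbb EA$. So the next stage is played with probability $\rho(1-xg)$, where
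$$g=\mathbb EA-\frac{\mathbb ET}{4n}.$$
The depth-first policy has $A\le1$, $\mathbb ET\le n$ and $\mathbb EA\ge7/8-yn\ge3/4$. It therefore has $g\ge1/2$.

Now fix a Markov policy and condition on no interruption. The entered nodes still form an independent percolation cluster. Each $q_v$ is replaced by
$$\frac{q_v\beta_v}{1-q_v+q_v\beta_v}\le q_v,$$
where $\beta_v$ is the probability of no interruption at or below $v$, given entry. Lemma 4.1(b) and $4/n^2\le y$ yield, unconditionally,
$$\mathbb P(A\ge1)\le\frac{4\,\mathbb ET}{n^2}+\mathbb P(\text{interruption})\le2y\,\mathbb ET+x\,\mathbb EA .$$
If $g>0$, the right side is at most $3x\,\mathbb EA$. Hölder's inequality gives $\mathbb EA^p\ge(\mathbb EA)^p/\mathbb P(A\ge1)^{p-1}$. Hence every Markov policy satisfies
$$\mathbb EA^p\ge xg_+\,(3x)^{-p}.\tag{4}$$

#### A.3.3 Lower Bound

Fix $M\ge1$. For $0\le j\le M$, let
$$d_j=M-j+4p,\qquad x_j=\frac{2p}{d_j},\qquad u_j=\frac{4^j}{3x_j}.$$
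For $j<M$, stage $j$ has parameters $x_j$, $w_j=4^j$ and
$$\rho_j=(u_j/u_{j+1})^p=4^{-p}(1-1/d_j)^{-p}\le1/2 .$$
Stage $M$ simply charges $4^M\ge u_M$.

Under depth-first search, stage $j$ is followed by stage $j+1$ with probability at most $\rho_j(1-p/d_j)$. This is at most $4^{-p}$ by Bernoulli's inequality. If $j$ is the last stage reached, then $Z\le\frac43 4^j$. Thus
$$\mathbb EZ^p\le(4/3)^p(M+1).$$

For a Markov policy, let $V_j$ be the $p$th moment of the cost from stage $j$ onward, given that this stage is reached. We have $V_M\ge u_M^p$. Suppose $V_{j+1}\ge u_{j+1}^p$, and put $\xi=x_jg_+\in[0,1]$. By (4) and superadditivity of $z\mapsto z^p$,
$$V_j\ge\xi u_j^p+(1-\xi)\rho_ju_{j+1}^p=u_j^p .$$
So $\|Z\|_p\ge u_0=(M+4p)/(6p)$.

The ratio of the two norms is at least $(M+1)^{1-1/p}/(8p)$. Each tree has depth at most $8M+33$, so the horizon is $e^{O(M)}$ with an absolute constant. Take $M$ as large as $H$ allows. Small values of $H$ are covered by $\Gamma_p\ge1$. ∎

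### A.4 Proof of Theorem 5.1

#### A.4.1 A Useful Lemma

Put $k=m-1$ and $\Lambda=(k/2)\ln2$. On $[0,\Lambda]$, define $p_j(x)=e^{-x}x^j/j!$ for $0\le j<k$, and
$$p_k(x)=\int_0^xp_{k-1}(v)\,dv,\qquad h(x)=\int_0^xe^{x-v}p_{k-1}(v)\,dv .$$
Then $\sum_{j\le k}p_j=1$ and $h'=h+p_{k-1}$. Both $p_k$ and $h$ are increasing, and
$$p_k(x)\le h(x)<2^{-k}e^x\le p_0(x)\le1.\tag{5}$$
For $\omega=(s,z,a)$, let $\mu_t(\omega)=\mathbb P^\pi(s_t=s,Z_t=z,a_t=a)$. This law has finite support.

**Lemma A.1.** *Let $\psi:[0,\infty)\to[0,\Lambda]$ be continuous and nondecreasing, with $\psi(0)=0$. There is an $m$-state policy $\pi'$ of the following form. At time $t$ it draws an action $a$ together with a temporary label $z$. It then updates its memory by a pure-birth process while a parameter $x$ sweeps from $\psi(z)$ to $\psi(z+\gamma^tc(s_t,a))$. Moreover:*

(a) *The triple $\omega_t=(s_t,z,a)$ has law $\mu_t$.*

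(b) *In every memory state below $k$, the birth rate is at least $1/2$.*

(c) *Let $W$ be the total length swept so far in memory state $k$. At every point $x$ of the sweep of $\omega$,*
$$\mathbb E^{\pi'}[e^W;\ \omega_t=\omega,\ \text{memory}=k]=\mu_t(\omega)h(x).$$

*Proof.* Write $x_\omega=\psi(z)$, and let $\sum_\omega$ range over triples with a fixed state $s$. We construct the policy inductively, maintaining for each $s$
$$\begin{aligned}\mathbb P^{\pi'}(s_t=s)&=\textstyle\sum_\omega\mu_t(\omega),\\ \mathbb P^{\pi'}(s_t=s,y_t=j)&=\textstyle\sum_\omega\mu_t(\omega)p_j(x_\omega)\qquad(0<j<k),\\ \mathbb E^{\pi'}[e^W;s_t=s,y_t=k]&=\textstyle\sum_\omega\mu_t(\omega)h(x_\omega).\end{aligned}\tag{6}$$
These identities hold at $t=0$.

*Choosing the action.* Since $W\ge0$, there is $\beta_s\in[0,1]$ with
$$\mathbb P^{\pi'}(s_t=s,y_t=k)=\beta_s\textstyle\sum_\omega\mu_t(\omega)h(x_\omega).$$
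Define $f_j(\omega)=\mu_t(\omega)p_j(x_\omega)$ for $0<j<k$, and
$$f_k(\omega)=\mu_t(\omega)\beta_sh(x_\omega),\qquad f_0(\omega)=\mu_t(\omega)\,(p_0+p_k-\beta_sh)(x_\omega).$$
These numbers are nonnegative by (5), and they sum over $j$ to $\mu_t(\omega)$. By (6), $\sum_\omega f_j(\omega)=\mathbb P^{\pi'}(s_t=s,y_t=j)$ for every $j$, the case $j=0$ following by subtraction.

In state $s$ with memory $j$, draw $\omega$ proportionally to $f_j$. Pairs of probability zero are treated arbitrarily. Then $\mathbb P^{\pi'}(\omega_t=\omega,y_t=j)=f_j(\omega)$, which proves (a).

*Updating the memory.* During the sweep, use birth rate $1$ in states $0<j<k$, and make $k$ absorbing. In state $0$ use the rate
$$\frac{p_0(x)}{p_0(x)+p_k(x_\omega)-\beta_sh(x_\omega)} .$$
By (5) and $x\ge x_\omega$, the denominator lies in $(0,2p_0(x)]$. This proves (b).

The forward equations now determine the masses along the sweep. The mass in state $0$ equals $\mu_t(\omega)$ times this denominator, so the flux out of state $0$ is $\mu_t(\omega)p_0(x)$. Since $p_j'=p_{j-1}-p_j$, the mass in each state $0<j<k$ remains $\mu_t(\omega)p_j(x)$. The flux into $k$ is therefore $\mu_t(\omega)p_{k-1}(x)$, and it arrives with $W=0$.

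Given $(s_t,y_t)$, the draw of $\omega$ is independent of $W$. So by (6), the $e^W$-weighted mass in state $k$ starts at $\mu_t(\omega)h(x_\omega)$. Its derivative is itself plus the incoming flux. As $h'=h+p_{k-1}$, this proves (c).

The sweep ends at $\psi(z+\gamma^tc(s,a))$, and both policies draw the next state from $P_{s,a}$. Hence (6) holds at $t+1$. The label is then discarded, so $\pi'$ is an $m$-state policy. ∎

#### A.4.2 Main Proof

Let $\eta$ attain (1) for $\pi$. If $\eta=0$, the Derman–Strauch policy suffices. Otherwise apply Lemma A.1 with $\psi(z)=\Lambda\min(z/\eta,1)$. Part (a) gives (3).

Let $U$ be the total length swept in memory states below $k$, and $W$ the total length swept in state $k$. Then
$$Z=\frac\eta\Lambda(U+W)+B,$$
where $B$ sums the lengths of the parts of the intervals $[z,z+\gamma^tc]$ that lie above $\eta$. We bound the three terms.

- By (a), $\mathbb E^{\pi'}B=\mathbb E^\pi(Z-\eta)_+$.
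- By (b), $U$ is stochastically dominated by a sum of $k$ independent exponentials of rate $1/2$. So $\mathbb Ee^{U/4}\le2^k$.
- By (c), (5) and monotone convergence, $\mathbb Ee^W\le2$.

Subadditivity and (2) give
$$\mathrm{CVaR}^{\pi'}_\alpha[Z]\le\frac{5\eta}{\Lambda}\ln\frac{2^k}\alpha+\frac{\mathbb E^\pi(Z-\eta)_+}\alpha .$$
The coefficient of $\eta$ equals $10(1+\log_2(1/\alpha)/k)$, which proves the claim. ∎

### A.5 Proof of Theorem 5.2

The case $\mathbb E^\pi Z=0$ is trivial, so normalize $\mathbb E^\pi Z=1$. Define $0=z_0<z_1<\cdots$ by $\mathbb E^\pi(Z-z_i)_+=e^{-i}$.

Let $\phi_n$ be the least concave nondecreasing function with $\phi_n(z_i)\ge i$ for $0\le i\le n$. It vanishes at $0$ and equals $n$ on $[z_n,\infty)$. Apply Lemma A.1 with $k=1$ and
$$\psi=\sum_{\ell\ge0}\theta_\ell\,\phi_{2^\ell},\qquad\theta_\ell=\frac{\Lambda}{2^{\ell+1}(\ell+1)^2}.$$
This is admissible, because $\psi$ is Lipschitz and $\psi\le\Lambda$.

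**Step 1: an occupation bound.** Parametrize the cost incurred by $\pi'$ by $u\in[0,Z)$. Let $\zeta(u)$ be the running label, which moves from $z$ to $z+\gamma^tc$ during step $t$.

If the memory at $u$ is $0$, let $D(u)$ be the length swept in state $0$ after $u$. Otherwise let $D(u)$ be the length swept in state $1$ before $u$. On each of these two parts of $[0,Z)$, the function $D$ is monotone with $|D'|=\psi'(\zeta)$ almost everywhere.

For an interval $I$, put $\nu(I)=\int_I\mathbb P^\pi(Z>z)\,dz$. Writing $|\cdot|$ for Lebesgue measure, we have for $d\ge0$
$$\mathbb E^{\pi'}\big|\{u:\zeta(u)\in I,\ D(u)\ge d\}\big|\le2e^{-d/2}\nu(I).\tag{7}$$
Indeed, by (a) and (b), points in state $0$ contribute at most $e^{-d/2}\nu(I)$. By (c) and Markov's inequality, points in state $1$ contribute at most $e^{-d}\nu(I)$.

**Step 2: a tail bound.** Fix $n=2^\ell$, $\theta=\theta_\ell$ and an integer $0\le i\le n$. Let $0=i_0<\dots<i_q=n$ index the vertices of $\phi_n$. For $j\le q$, let $\lambda_j$ be its slope on $I_j=[z_{i_{j-1}},z_{i_j})$. Put $I_{q+1}=[z_n,\infty)$.

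Call $u$ *light* if $\zeta(u)\in I_j$ and $D(u)<4(i-i_{j-1})$ for some $j$. A light point with $4(i-i_j)_+\le D(u)<4(i-i_{j-1})$ has its label in $I_1\cup\dots\cup I_j$. So $|D'|\ge\theta\lambda_j$ at such points. Counting both memory states, the light points have measure at most
$$2\sum_{j\le q}\frac{4(\min(i,i_j)-i_{j-1})_+}{\theta\lambda_j}=\frac8\theta\min\{z:\phi_n(z)=i\}\le\frac{8z_i}\theta .$$

We bound the remaining points by (7), using $\nu([z_{i'},\infty))=e^{-i'}$ for every $i'$:
$$\mathbb E^{\pi'}\Big(Z-\frac{8z_i}\theta\Big)_+\le2\sum_{j\le q+1}e^{-2(i-i_{j-1})_+}\nu(I_j)\le2e^{-i}\Big(1+\sum_{d\ge1}e^{-d}\Big)\le4e^{-i}.$$

**Step 3: conclusion.** Given $\alpha$, take the least $\ell\ge0$ with $n=2^\ell\ge\ln(1/\alpha)$. Let $\eta$ attain (1) for $\pi$, and let $i\le n$ be maximal with $z_i\le\eta$.

If $i<n$, then $e^{-i}\le e\,\mathbb E^\pi(Z-\eta)_+$. If $i=n$, then $e^{-i}\le\alpha\,\mathbb E^\pi Z$. In both cases, (1) and Step 2 give
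$$\mathrm{CVaR}^{\pi'}_\alpha[Z]\le(8/\theta_\ell+4e)\,\mathrm{CVaR}^\pi_\alpha[Z].$$
Since $2^\ell\le2L$, we have $1/\theta_\ell=O(L\ln^2(1+L))$. ∎

### A.6 Proof of Theorem 5.3

The upper bound follows from Theorem 5.1. For the lower bound, put
$$D=11m,\qquad N=\Big\lfloor\frac{\log_2(1/\alpha)-D-1}2\Big\rfloor .$$
We show that $\kappa_m(\alpha)\ge N/(D+2)$, and may assume $N\ge1$. This gives $\kappa_m(\alpha)\ge\log_2(1/\alpha)/(24m)-1$. Adding twice the inequality $\kappa_m(\alpha)\ge1$ then proves the theorem.

#### A.6.1 The MDP

The first decision occurs at a time uniform on $\{1,\dots,H\}$. At a decision, the agent may *quit*, which ends the episode with reward $-1$, or *pay* cost $1$.

After a payment, the episode ends without reward with probability $1/2$. Otherwise the next decision comes after a delay $j\in\{1,\dots,n\}$, drawn with probability $1/(jh_n)$, where $h_n=\sum_{j\le n}1/j$. If this decision would come after time $H$, the agent is forced to quit.

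Let $Q$ be the $H\times H$ matrix of delay probabilities. Its row and column sums are at most $1$, so $\|Q\|\le1$. The matrix $(Q-Q^\top)/2$ is a finite section of a convolution whose symbol has modulus $h_n^{-1}|\sum_{j\le n}\sin(j\theta)/j|$. These sine sums are bounded uniformly in $n$ and $\theta$ (Zygmund, 1959, Ch. II).

With $J=N+1$, we can therefore choose $n$ so that $\|(Q-Q^\top)/2\|\le J^{-3}$ for every $H$. We then choose $H\ge2^{D+2}(D+2)n$.

The reference policy pays $D+2$ times and then quits. It has $Z\le D+2$. It quits with probability at most
$$2^{-D-2}+(D+2)n/H\le2^{-D-1}.$$

#### A.6.2 An Energy Bound

Fix an $m$-state policy. Let $K$ be twice its transition kernel between successive decision pairs $(t,y)$. Thus $K$ describes the process with the random ending removed, and
$$\sum_{y'}K((t,y),(t',y'))\le Q(t,t').$$

Call a pair *good* if $(2K)^N\mathbf 1\le1$ there, and *bad* otherwise. Put $u=\sum_{0\le j<N}(2K)^j\mathbf 1$. Then $1\le u\le2^N$, and $2Ku\le u$ at good pairs.

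In the $K$-chain, let $\tau$ count the good pairs visited before quitting or reaching a bad pair. Its mean $d(t,y)$ satisfies $d=\mathbf 1_{\rm good}(1+Kd)$. Backward induction in $t$ gives $d\le2u$. We claim that
$$\mathbb E\tau\le D.\tag{8}$$

Define
$$G_j(t)=\max_y\big(d(t,y)-2^{1-j}u(t,y)\big)_+,\qquad\Delta_j=G_j-G_{j-1}\ge0 .$$
The preceding facts give
$$G_0=0,\qquad G_j\le1+QG_{j-1},\qquad G_J\ge\max_yd-1.\tag{9}$$
In particular, $G_j\le j$.

For fixed $t$, the function $\lambda\mapsto\max_y(d-\lambda u)_+$ has at most $m$ nonconstant linear pieces. Cut one piece at the points $2^{1-j}$. Let $\ell_1$ and $\ell_2$ be the lengths of its first two fragments from the right. All further fragments have total length at most $\ell_2$, and $(\ell_1+2\ell_2)^2\le5(\ell_1^2+\ell_2^2)$. Multiplying by the squared slope and applying Cauchy–Schwarz over the pieces gives
$$G_J(t)^2\le5m\sum_{j=1}^J\Delta_j(t)^2.\tag{10}$$

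Use the inner product $\langle f,g\rangle=H^{-1}\sum_tf(t)g(t)$, and put $S=(Q+Q^\top)/2$. Since $\Delta_j$ and $S$ have nonnegative entries, telescoping gives
$$\sum_j\langle\Delta_j,G_j\rangle=\tfrac12\|G_J\|^2+\tfrac12\sum_j\|\Delta_j\|^2,$$
$$\sum_j\langle\Delta_j,SG_{j-1}\rangle=\tfrac12\langle G_J,SG_J\rangle-\tfrac12\sum_j\langle\Delta_j,S\Delta_j\rangle\le\tfrac12\|G_J\|^2 .$$
By the choice of $n$, replacing $S$ by $Q$ on the left of the second line changes it by at most $1$.

Now pair the middle inequality of (9) with $\Delta_j$ and sum over $j$. With $\bar G=\langle G_J,\mathbf 1\rangle$, (10) yields
$$\frac{\bar G^2}{10m}\le\frac12\sum_j\|\Delta_j\|^2\le\bar G+1 .$$
Hence $\bar G\le10m+1$. By (9), $\mathbb E\tau\le10m+2\le D$, which proves (8).

#### A.6.3 Main Proof

At most $\tau$ payments precede quitting or reaching a bad pair. In the actual MDP, one of these two events therefore occurs with probability at least $\mathbb E2^{-\tau}\ge2^{-D}$.

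A policy that matches the reference reward quits with probability at most $2^{-D-1}$. So it reaches a bad pair with probability at least $2^{-D-1}$. From a bad pair, it makes $N$ further payments with probability at least $2^{-N}K^N\mathbf 1>4^{-N}$. Thus
$$\mathbb P(Z\ge N)\ge2^{-D-1-2N}\ge\alpha,$$
and $\mathrm{CVaR}_\alpha[Z]\ge N$. The reference policy has CVaR at most $D+2$. ∎

### A.7 Proof of Theorem 6.1

Set $J_H=\sigma_H=0$ and $B=(p+1)/(p-1)$. The constants $C_1,C_2,C_3$ below depend only on $p$.

**Step 1: the two modes have comparable scales.** At every $(t,s)$, the definitions give $w^1\le\sigma$ and $q^1\le J+\sigma^p$. Testing the second minimization at $(q^0,w^0)$ gives $\sigma\le w^0$.

First-order optimality of $(q^0,w^0)$ gives
$$p(w^0)^{p-1}(w^0-w^1)\le q^1-q^0\le(w^0)^p+\sigma^p .$$
Therefore $(p-1)(w^0)^p\le(p+1)(w^0)^{p-1}\sigma$, that is, $w^0\le B\sigma$.

**Step 2: two inequalities for every action.** Fix $(t,s,a)$. Write $P=P_{s,a}$, $c=c(s,a)$ and $r=r(s,a)$, and define
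$$n=P\sigma_{t+1},\qquad V=P\sigma_{t+1}^p,\qquad D=V-n^p\ge0,$$
$$\epsilon=(p+1)c(c+Bn)^{p-1},\qquad A=-r+PJ_{t+1}-J_t(s)+\epsilon .$$
We claim that
$$A\ge0,\qquad\sigma_t(s)^p\le A+\epsilon+V-B^{-p}D .$$

For the first inequality, test the point $(a,0)$ and put $\bar w=Pw^0_{t+1}\le Bn$. By Jensen's inequality and the mean value theorem,
$$J_t(s)\le-r+c(c+\bar w)^{p-1}+PJ_{t+1}-\bar w^p+(c+\bar w)^p\le-r+PJ_{t+1}+\epsilon .$$

For the second, put $\rho=B^{-p}D/V$, with $\rho=0$ if $V=0$. Mix $(a,0)$ and $(a,1)$ with weights $\rho$ and $1-\rho$. The resulting point has $w\le c+(1-\rho+\rho B)n$. By convexity and the mean value theorem,
$$w^p\le\epsilon+\big(1+\rho(B^p-1)\big)n^p\le\epsilon+V-B^{-p}D .$$
Since $q^0\le J$ and $q^1\le J+\sigma^p$, the same point satisfies
$$q-J_t(s)\le A+(1-\rho)V=A+V-B^{-p}D .$$
This proves the claim.

**Step 3: comparison with an arbitrary policy.** Evaluate these quantities along a trajectory of $\pi$, and let $\mathcal F_t$ be the history through $a_t$. Put $S=\mathbb E\sum_t(A_t+\epsilon_t)\ge0$. Telescoping the definition of $A$ gives
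$$S=-\mathbb ER-J_0(s_0)+2\,\mathbb E\sum_t\epsilon_t .$$

Since $\mathbb EV_t=\mathbb E\sigma_{t+1}^p$, summing the second inequality of Step 2 gives $\mathbb E\sum_tD_t\le B^pS$. Let $d_t=(\sigma_t-n_t)_+$. Then
$$d_t\sigma_t^{p-1}\le(\sigma_t^p-n_t^p)_+\le A_t+\epsilon_t+D_t,$$
so $\mathbb E\sum_td_t\sigma_t^{p-1}\le(1+B^p)S$.

We next bound $n^*=\max_tn_t$. For $\lambda>0$,
$$(\sigma_t-\lambda)_+\le(n_t-\lambda)_++d_t\mathbf 1_{\sigma_t>\lambda},\qquad(n_t-\lambda)_+\le\mathbb E[(\sigma_{t+1}-\lambda)_+\mid\mathcal F_t].$$
Iterating these inequalities from the first time that $n_t>2\lambda$ gives
$$\lambda\,\mathbb P(n^*>2\lambda)\le\mathbb E\sum_td_t\mathbf 1_{\sigma_t>\lambda}.$$
Multiply by $2^pp\lambda^{p-2}$ and integrate over $\lambda$. This yields $\mathbb E(n^*)^p\le C_1S$, with $C_1=2^p(1+B^p)p/(p-1)$.

By Young's inequality,
$$\sum_t\epsilon_t\le(p+1)Z(Z+Bn^*)^{p-1}\le\frac{(n^*)^p}{4C_1}+C_2Z^p .$$
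Substituting into the identity for $S$ gives
$$0\le S/2\le-\mathbb E^\pi R-J_0(s_0)+2C_2\,\mathbb E^\pi Z^p.$$
Hence $-J_0(s_0)\ge\mathbb E^\pi[R-2C_2Z^p]$.

**Step 4: performance of the returned policy.** Under $\pi'$, let $M_t=w(a_t,y_{t+1})$. By backward induction, $M_t$ is the conditional expected cost from step $t$ onward, given the history through $(a_t,y_{t+1})$. The same induction gives
$$\mathbb E^{\pi'}\Big[-R+\sum_tc_tM_t^{p-1}\Big]=q^0_0(s_0)\le J_0(s_0).$$
It remains to prove
$$\mathbb E^{\pi'}Z^p\le C_3\,\mathbb E^{\pi'}\sum_tc_tM_t^{p-1}.\tag{11}$$

For $z\in[Z_t,Z_{t+1})$, put $M(z)=M_t$. On this event, the conditional mean of $Z-z$ is at most $M(z)$. Let
$$I=\mathbb E\int_0^ZM(z)^{p-1}dz=\mathbb E\sum_tc_tM_t^{p-1}.$$

If $p\le2$, Jensen's inequality gives
$$\mathbb EZ^p=p\,\mathbb E\int_0^Z(Z-z)^{p-1}dz\le pI .$$
If $p>2$, Hölder's inequality gives
$$\frac{\mathbb EZ^p}p=(p-1)\,\mathbb E\!\int_0^Z\!z^{p-2}(Z-z)\,dz\le(p-1)\,\mathbb E\!\int_0^Z\!z^{p-2}M(z)\,dz\le(p-1)\Big(\frac{\mathbb EZ^p}p\Big)^{\frac{p-2}{p-1}}I^{\frac1{p-1}} .$$
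So (11) holds with $C_3=p\max\{1,(p-1)^{p-1}\}$.

Combining Steps 3 and 4 proves the theorem with $a_p=1/C_3$ and $b_p=2C_2$. ∎
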